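# Synchronisation at arbitrarily weak coupling in a large-window fluid model of TCP with Drop-Tail queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malangadan, Raina and Ghosh gave conditions for the synchronisation of two sets of TCP flows that cross separate edge routers and a common core router. Their conditions assume nearly equal round-trip times and involve a critical coupling strength. We determine how small this critical coupling can be in the underlying non-linear fluid model. We take Compound TCP, identical small-buffer edge routers, loop gains of at least 4, and sufficiently large windows. The frequency of an edge's limit cycle then has a non-degenerate maximum at one round-trip time $\tau_*$. For two weakly coupled sets of flows, with a core buffer twice the edge buffer, we find the coupling needed for locking up to constant factors. It is quadratic in the delay mismatch at the maximum, and it is zero for suitable round-trip times of any ratio up to 5. For a continuum of edges whose round-trip times have a smooth density that is positive at $\tau_*$, the incoherent state is unstable at every sufficiently small positive coupling. If the support of the density avoids $\tau_*$, that state is linearly stable at small coupling.

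## 1 Introduction

TCP flows that share a router receive correlated loss signals, and their windows may begin to oscillate together. Diversity in round-trip times is commonly expected to prevent this, and the expectation underlies arguments for reducing router buffers [2]. The theory of coupled oscillators appears to support it. In the Kuramoto model, with or without delay, a smooth spread of frequencies keeps a population incoherent below a critical coupling strength [6, 7].

Fluid models for Drop-Tail queues were developed in [3], and their Hopf bifurcation in a network with two edge routers and a core router was studied in [4]. Following [5], Malangadan, Raina and Ghosh [1] reduced this network to delayed phase oscillators by treating its limit cycles as harmonic. They obtained conditions for synchronisation when the round-trip times are close, and described a critical coupling below which synchronisation does not occur.

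We ask how far the assumption of close round-trip times can be relaxed, and whether their spread gives any lower bound on the critical coupling. We use the non-linear small-buffer model of [1], without the harmonic approximation. All edge routers have the same buffer $b$ and the same capacity $c$ per flow. We take $b$ and the windows large while the loop gains stay fixed.

A shorter round-trip time speeds up the feedback, but it also raises the loop gain and so lengthens the recovery after a loss episode. For default Compound TCP, with gains of at least 4, we prove that the two effects balance at exactly one round-trip time $\tau_*$, where $b\approx 40(c\tau_*)^{1/4}$. In this range of gains there are two consequences.

1. For two sets of flows and a core buffer $2b$, a weak coupling $\varepsilon$ can lock a delay mismatch of order $\sqrt\varepsilon$, and no locking range is of larger order. Every ratio of round-trip times up to 5 has critical coupling zero at a suitable capacity (Theorem 1).
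2. For a continuum of edges with a smooth density of round-trip times, the critical coupling is zero if the density is positive at $\tau_*$. The threshold for linear instability is positive if the support avoids $\tau_*$. Every smooth, compactly supported density falls in the first case at a suitable capacity (Theorem 2).

If one edge is instead just past its Hopf bifurcation, two sets can lock at arbitrarily weak coupling with a ratio above 3400 for Compound, and above 1.3 for Reno and Illinois (Theorem 3).

An isolated edge converges to Wright's equation. Its period at large gain was estimated by Nussbaum [11], and its cycle was proved unique and stable in [12, 13]. We need explicit bounds on two derivatives of the period and on the phase response, and we prove them here. Phase reduction for delay equations is standard [14], as is the Volterra equation approach to incoherence [8].

The square-root mechanism in Theorem 2 is that of weakly coupled bound states in one dimension [10]. Loss of Landau damping at an extremum of the frequency is also familiar in accelerator physics. For a uniform frequency density, Pikovsky [9] found a threshold that vanishes as the coupling becomes neutral. Here the frequency density is unbounded, and both this singularity and the required phase lag are derived from the protocol.

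Section 2 recalls the protocols. Section 3 treats the fluid model and its intrinsic frequencies, and Section 4 the coupled dynamics. The theorems are in Section 5, and Section 6 summarises the contributions.

## 2 Transport protocols

A window $w$ grows by $\alpha w^{k-1}$ per acknowledgement and shrinks by $\beta w$ per loss. Here $\alpha,\beta>0$ and $0\le k<1$ are fixed. The values used in [1] are as follows.

| TCP | $\alpha$ | $\beta$ | $k$ |
|---|---|---|---|
| Compound | 1/8 | 1/2 | 3/4 |
| Reno | 1 | 1/2 | 0 |
| Illinois | 10 | 1/8 | 0 |

## 3 Fluid models

### 3.1 Small buffers and Drop-Tail

The $m$-th set of flows has round-trip time $\tau_m$, window $w_m$ and load $x_m=w_m/(c\tau_m)$. The core has capacity $C'$ per flow and buffer $B=\nu b$, with $\nu>0$ fixed. Let $\bar x(t)$ be the average of $x_m(t-\tau_m)$ over the sets. The smooth-traffic model of [1] is

$$
\dot w_m(t)=\frac{w_m(t-\tau_m)}{\tau_m}\Big(\alpha w_m(t)^{k-1}(1-p_m-p_c)-\beta w_m(t)(p_m+p_c)\Big),\tag{1}
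$$

where $p_m=x_m(t-\tau_m)^b$ and $p_c=(c\bar x(t)/C')^B$.

The *gain* of a set is $\lambda(\tau)=\alpha b(c\tau)^{k-1}$. We choose the unit of time so that $\alpha bc^{k-1}=1$, and hence $\lambda=\tau^{k-1}$. Changing the physical capacity then multiplies all round-trip times by a common factor. Put

$$
x_0=(\beta bc)^{-1/b},\qquad x_m=x_0e^{v_m/b},\qquad \varepsilon=\beta bc\,(cx_0/C')^B .
$$

The *coupling strength* $\varepsilon$ is the ratio of core loss to edge loss when all loads equal $x_0$. For small $\varepsilon$ it is comparable to $BK_s$ in [1]. The core is oversubscribed, meaning $C'<c$, exactly when $\varepsilon>(\beta bc)^{1-\nu}$. For $\nu>1$ this bound tends to zero as $b\to\infty$.

With $L=\varepsilon(\bar x/x_0)^B$ and $Q_m=e^{v_m(t-\tau_m)}+L(t)$, equation (1) becomes

$$
\dot v_m=x_m(t-\tau_m)\Big[(\tau_mx_m(t))^{k-2}\Big(1-\frac{Q_m}{\beta bc}\Big)-Q_m\Big].\tag{2}
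$$

The right side is smooth in the three parameters $1/b$, $\log x_0$ and $1/(\beta bc)$, including at zero. All three vanish as $b\to\infty$. Thus (2) is a regular perturbation of

$$
\dot v_m=\tau_m^{k-2}-e^{v_m(t-\tau_m)}-\varepsilon e^{\nu\bar v(t)},\tag{3}
$$

where $\bar v(t)$ is the average of $v_m(t-\tau_m)$.

### 3.2 The limit cycle of an isolated edge

For $\varepsilon=0$, the function $V(t)=v(\tau t)+\log\tau$ turns (3) into Wright's equation

$$
V'(t)=\lambda-N(t-1),\qquad N=e^V.\tag{4}
$$

A periodic solution is *slowly oscillating* if $N-\lambda$ has two zeros per period and consecutive zeros are more than 1 apart. We call a cycle *attracting* if its non-trivial Floquet multipliers lie strictly inside the unit circle.

For $\lambda\ge1.9$, equation (4) has exactly one slowly oscillating cycle, and it is attracting. This is proved in [12] for $\lambda\ge5.67$, and with computer assistance in [13] for $1.9\le\lambda\le6$. We write $P(\lambda)$ for the period of this cycle and put $\Lambda=\lambda P$.

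We use three standard properties of an attracting cycle $v$ of a smooth delay equation [14, 15]. They hold uniformly on compact parameter sets. The delay may be one of the parameters, since it can be rescaled to 1.

- **(P1)** The cycle persists under small perturbations. The cycle, its period and its periodic adjoint solution $Z$ are $C^\infty$ in time and in the parameters.
- **(P2)** With $Z$ normalised, the fundamental solution of the variational equation is $X(t,s)=\dot v(t)Z(s)+O(e^{-\delta(t-s)})$ for some $\delta>0$.
- **(P3)** Near the cycle there is a $C^2$ asymptotic phase $\Theta$. Under a small forcing $g=O(\varepsilon)$, nearby solutions stay nearby and eventually lie within $O(\varepsilon)$ of the cycle. Over a bounded interval $[t,t+S]$, the phase then advances by $S+\int_0^SZ(\Theta+s)g(t+s)\,ds+O(\varepsilon^2)$.

Until the end of Section 4.1, let $\lambda\ge4$, $q=e^{-\lambda}\le0.01832$ and $y_0=q^6$. Consider

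$$
M'(y)=e^{-M(qy)},\qquad \rho(y)=yM'(y).\tag{5}
$$

Then $y\rho'(y)=\rho(y)(1-\rho(qy))$, so $N(t)=\lambda\rho(e^{\lambda t})$ gives a solution of (4). With $y=e^{\lambda t}$ and $u=qy$,

$$
N\,dt=dM(y)=q^{-1}e^{-M(u)}\,du.\tag{6}
$$

**Lemma 1.** *The slowly oscillating cycle is given by an increasing concave solution of (5) on $(0,\infty)$, with $M(y_0)=0$ and $M(e^\Lambda y)=M(y)+\Lambda$. Put $Y=e^\Lambda y_0$. Then:*

*(a) $Y\ge q^{-7}$, $M(y)\le y$, $\rho\le1/q$, $\Lambda-M(q^{-2})\le q^5$, and $M'\le1.001$ on $[q^4y_0,\infty)$.*

*(b) The moments $I_j=\int_{qy_0}^{1/q}u^je^{-M(u)}du$ satisfy $I_0\le1+1.7q$, $I_1\le1.1$, $I_2\le2.4$ and $I_4\le39$.*

*(c) $J:=q\Lambda=\int_{qy_0}^{qY}e^{-M(u)}du$ lies in $[1-q^6,\,1+2q]$.*

*Proof.* Let $\mathcal K$ be the compact convex set of non-decreasing 2-Lipschitz functions on $[qy_0,y_0]$ that vanish at $y_0$. Solve (5) forward from a history in $\mathcal K$. Then $M'\le e^{2y_0}$ on $[y_0,y_0/q]$ and $M'<1$ afterwards, so $M(y)\le y$. Inserting this in (5) gives

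$$
M(y)\ge\sigma(y)-2y_0\quad(y\ge qy_0),\qquad \sigma(y)=\frac{1-e^{-qy}}q .\tag{7}
$$

Hence $M(1/q)\ge0.63/q\ge8.5\lambda$. By (6) and $M(u)\le u$,

$$
\Lambda_1:=M(q^{-2})\ge(1-q^6)/q\ge13\lambda .
$$

It follows that $M'\le q^{8.5}$ beyond $q^{-2}$, and $M'\le e^{-\Lambda_1}$ beyond $q^{-3}$. Thus

$$
\Lambda_1\le M(y)\le\Lambda_1+q^{5.5}+ye^{-\Lambda_1}\qquad(y\ge q^{-2}).
$$

On $[y_0e^{\Lambda_1},2y_0e^{\Lambda_1}]$, the function $\log(y/y_0)-M(y)$ is therefore strictly increasing and has a zero $Y\ge q^{-7}$. Put $\Lambda=M(Y)$, so that $\Lambda\le\Lambda_1+q^5$.

The function $M(e^\Lambda y)-\Lambda$ again solves (5). It vanishes at $y_0$, and its slope is at most $e^{q^5}<1.001$ for $y\ge q^4y_0$. Restricting it to $[qy_0,y_0]$ defines a continuous map of $\mathcal K$ into itself. A Schauder fixed point satisfies $M(e^\Lambda y)=M(y)+\Lambda$, and this identity extends $M$ to $(0,\infty)$. Concavity follows from (5).

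We have $\rho<1$ on $[qy_0,1]$, $\rho(2)>1$, and $\rho\le q^5$ on $[q^{-2},Y]$. By its differential equation, $\rho$ crosses 1 at some $y_1\in(1,2)$ and increases until $y_1/q$. It first returns to 1 at some $y_2\in(y_1/q,q^{-2})$, and then decreases until $y_2/q>q^{-2}$. So the cycle is slowly oscillating, and $\Lambda=\lambda P$.

On $[1/q,q^{-2}]$, (7) gives $\rho=q^{-1}ue^{-M(u)}\le q^{-1}ue^{-0.63u}\le1/q$. This completes (a).

For $u\le1/q$ we have $du=e^{qu}d\sigma$, $u\le\sigma e^{qu/2}$ and $u\le1.6\sigma$. By (7),

$$
I_j\le e^{2y_0}\,j!\,\big(1-0.8(j+2)q\big)^{-j-1},
$$

which gives (b). Finally, $q\Lambda_1\le J\le I_0+q^6$ gives (c). ∎

### 3.3 Intrinsic frequencies

To differentiate the period we need a linear estimate. Put $F(u)=u+u^2+q^3$ for $u\le1/q$, and $F(u)=q^{-3}$ for $u>1/q$.

**Lemma 2.** *Let $a>0$, and let $g\in C^1[q^2y_0,Y]$ satisfy $g(y_0)=0$ and*

*(i) $|g'(y)|\le M'(y)\big(|g(qy)|+aF(qy)\big)$ on $[y_0,Y]$;*

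*(ii) $|g(y)|\le|g(e^\Lambda y)-g(Y)|+q^5|g(Y)|+aq^3$ on $[q^2y_0,y_0]$.*

*Then $|g|\le3.7a/q$, and $|g(y)|\le a(0.9qy^2+4q^3)$ for $y\le1/q$.*

*Proof.* Take $a=1$. Put $h=q^3+\max_{[q^2y_0,y_0]}|g|$ and $G=\max_{[y_0,Y]}|g|$. We claim that

$$
|g(y)|\le0.85qy^2+3hy\qquad(y_0\le y\le1/q).
$$

If $u\le y_0$, or if the claim holds at $u$, then

$$
|g(u)|+F(u)\le h+(1+3h)u+1.016u^2 .
$$

Integrating (i), with $u=qy\le1$, gives $|g(y)|\le1.001(2.5hy+0.839qy^2)$. The claim follows by the method of steps.

Now integrate (i) over $[y_0,q^{-2}]$ using (6), and over $[q^{-2},Y]$ using Lemma 1(a). This gives

$$
G\le q^{-1}\big(hI_0+(1+3h)I_1+1.016I_2\big)+q^5(G+q^{-3}),
$$

so $G\le(3.6+5h)/q$. The function $M$ increases by at most $1.001y_0$ on $[q^2Y,Y]$. Hence (i) and (ii) give

$$
h\le2q^3+1.001y_0(G+q^{-3})+q^5G .
$$

Therefore $h\le3.1q^3$ and $G\le3.7/q$. Finally, $3hy\le0.05qy^2+q^3$. ∎

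The period of an isolated edge in (3) is

$$
T_\infty(\tau)=\tau P(\lambda)=e^\lambda\lambda^{-\kappa}J(\lambda),\qquad \kappa=\frac{2-k}{1-k}.\tag{8}
$$

**Proposition 1.** *For $\lambda\ge4$ we have $|(\log J)'|\le2.2q$ and $|(\log J)''|\le10q$. If $k\ge3/4$, then $T_\infty$ has exactly one critical point $\tau_*$ of gain at least 4. It is a non-degenerate minimum, and its gain $\lambda_*$ satisfies $|\lambda_*-\kappa|<0.1$.*

*Proof.* Vary $\lambda$ near a given value, keeping $y_0$ fixed and normalising by $M(y_0)=0$. This can be done smoothly, because the time translates of $M$ are $M(e^sy)-s$ and $\rho(y_0)\ne1$. Let $D=-\partial_\lambda$ at fixed $y$, and put $g_j=D^jM$ and $\mu(y)=g_1(qy)+\rho(qy)$. Differentiating (5) gives, with $u=qy$,

$$
g_1'=-M'\mu,\qquad g_2'=M'\Big(\mu^2-g_2(u)-\rho(u)\big[1-3\rho(qu)-2g_1(qu)\big]\Big).
$$

Differentiating the periodicity relation gives

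$$
g_j(y)+(1-\rho(y))D^j\Lambda=g_j(e^\Lambda y)+E_j(y),\tag{9}
$$

where $E_1=0$ and

$$
E_2(y)=\rho(y)\,D\Lambda\,\big[(1-\rho(qy))D\Lambda-2\mu(e^\Lambda y)\big].
$$

At $y=y_0$, (9) expresses $D^j\Lambda$ through $g_j(Y)$ and $E_j(y_0)$. Subtracting that case from (9) gives condition (ii), with $3\max_{[q^2y_0,y_0]}|E_j|$ in place of $aq^3$.

Lemma 2 therefore applies to $g_1$ with $a=1.001$. It yields

$$
|g_1|,\ |D\Lambda|\le4/q,\qquad |g_1(u)|\le0.91qu^2+5q^3\quad(u\le1/q).
$$

Consequently $|E_2|\le57q^4\le1.05q^3$ on $[q^2y_0,y_0]$. The forcing in the equation for $g_2$ is at most $(1.92u+5q^3)^2+2.1u$ for $u\le1/q$, and at most $37/q^2$ otherwise. So Lemma 2 applies to $g_2$ with $a=4$, and

$$
|g_2|,\ |D^2\Lambda|\le15/q,\qquad |g_2(u)|\le3.6qu^2+16q^3\quad(u\le1/q).
$$

Write $\rho_0=\rho(y_0)$. Differentiating the integral in Lemma 1(c) gives

$$
\begin{aligned}
DJ&=-\int_{qy_0}^{qY}g_1e^{-M}du+q\rho_0D\Lambda,\\
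D^2J&=\int_{qy_0}^{qY}(g_1^2-g_2)e^{-M}du\\
&\quad+q\rho_0\big[g_1(qy_0)-(1+D\Lambda)g_1(qY)+(1-\mu(y_0))D\Lambda+D^2\Lambda\big].
\end{aligned}
$$

Since $\int_{1/q}^{qY}e^{-M}du\le q^6$, the range $u>1/q$ and the boundary terms together contribute at most $q^3$ to either expression. Lemma 1(b) then gives

$$
\begin{aligned}
|DJ|&\le0.91qI_2+7q^3\le2.19q,\\
|D^2J|&\le3.6qI_2+0.83q^2I_4+19q^3\le9.3q .
\end{aligned}
$$

The bounds on $\log J$ follow.

By (8), $d\log T_\infty/d\log\lambda=\chi-\kappa$, where $\chi=\lambda(1+(\log J)')$. For $\lambda\ge4$,

$$
\chi'\ge1-(2.2+10\lambda)q>0.2 .
$$

Also $|\chi-\lambda|<0.1$ for $\lambda\ge4.9$. Since $\kappa\ge5$, the last assertion follows. ∎

When $k\ge3/4$, we fix any $\bar\lambda\ge2\kappa$ and put

$$
\mathcal I=\{\tau:4\le\lambda(\tau)\le\bar\lambda\}.
$$

Let $T(\tau)$ be the period of an isolated edge in the full model (2). By (P1), $T\to T_\infty$ in $C^\infty(\mathcal I)$ as $b\to\infty$. So, for large $b$, $T$ has a single critical point $\tau_b$ in $\mathcal I$, with $\tau_b\to\tau_*$, and

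$$
T(\tau)=T(\tau_b)+\psi(\tau)^2,\tag{10}
$$

where $\psi'$ lies between positive constants independent of $b$.

## 4 Coupled dynamics

For a periodic function $g$, let $\langle g\rangle$ denote its mean and $\hat g(n)$ its $n$-th Fourier coefficient.

### 4.1 Phase response

The normalised adjoint solution for (4) satisfies

$$
Z'(t)=N(t)Z(t+1),\qquad Z(t)V'(t)-\int_{t-1}^tZ(s+1)N(s)V'(s)\,ds=1.\tag{11}
$$

**Proposition 2.** *For $\lambda\ge4$ there is $Z_0>0$ with the following property. If $\Omega=2\pi n/P$ lies in $(0,1.2]$, then $\hat N(n)\ne0$ and*

$$
\widehat{Z'}(n)=Z_0\hat N(n)\,(1-e^{i\Omega}+e_n),\qquad |e_n|\le6q .
$$

*Proof.* In the variable $y$, the adjoint equation is $dZ(y)=Z(y/q)\,dM(y)$. Put $Z_0=Z(Y)$. By Lemma 1, $|Z-Z_0|\le q^5\|Z\|_\infty$ on $[q^{-2},Y/q]$. Integrate backwards over $[1/q,Y]$, $[1,1/q]$, $[q,1]$ and $[y_0,q]$ in turn. This gives

$$
\|Z\|_\infty\le\frac{2(1+\Lambda)(1+1/q)}{1-q}\big(|Z_0|+q^5\|Z\|_\infty\big).
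$$

The prefactor is at most $2.2/q^2$. Hence $Z_0\ne0$, and $|Z/Z_0-1|\le3q^3$ on $[q^{-2},Y/q]$. At $y=Y$, the left side of the normalisation in (11) is within one per cent of $\lambda Z_0$, so $Z_0>0$.

Define

$$
U(y)=Z(y)/Z_0-1+M(y/q)-M(y),
$$

which is periodic in $\log y$. One backward integration shows that $|U|\le3q^3\Lambda+q^5\le4q^2$ on $[1/q,Y]$. Equation (5) and the adjoint equation give the identity

$$
U'(y)=U(y/q)M'(y)+\frac{e^{-M(y/q)}}q-\frac1q\int_y^{y/q}\big(M'(y)-M'(u)\big)e^{-M(u)}du .
$$

Let $\mathcal V$ be the variation of $U$ over a period. We integrate the absolute values of the three terms over a period.

For the first term, split $[qy_0,qY]$ at $y=1$ and use $\|U\|_\infty\le\mathcal V/2+4q^2$. Its contribution is at most

$$
1.001(\mathcal V/2+4q^2)+4q^2\Lambda\le0.501\mathcal V+0.08 .
$$

The second term contributes $J\le1.04$. By concavity, periodicity and Fubini's theorem, the third contributes

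$$
\frac1q\int_{qy_0}^{qY}e^{-M(u)}\int_{qu}^u\big(M'(y)-M'(u)\big)\,dy\,du\le0.502I_2+q^5\Lambda\le1.21 .
$$

Here we used $|M''(y)|=qM'(y)M'(qy)\le1.003q$ for $u\le1/q$, and bounded the inner integral by $\Lambda$ otherwise. Thus $\mathcal V\le5$. In the time variable this reads

$$
\int_0^P\big|Z'(t)/Z_0-N(t)+N(t+1)\big|\,dt\le5.\tag{12}
$$

By Lemma 1, the density $e^{-M(u)}$ on $[qy_0,qY]$ is at least $e^{-u}$ and has mass at most $1+2q$. It is therefore within $0.04$ of $e^{-u}$ in $L^1(0,\infty)$. By (6) and $|\Gamma(1+is)|^2=\pi s/\sinh\pi s$,

$$
qP|\hat N(n)|\ge|\Gamma(1-i\Omega/\lambda)|-0.04\ge0.89 .
$$

Together with (12), this gives $|e_n|\le5q/0.89\le6q$. ∎

### 4.2 Two sets of flows

Let $B=2b$, and let $\theta_m=\Theta_m/T(\tau_m)$ be the lifted phase of set $m$, measured in cycles. The pair *locks* if $\theta_2-\theta_1$ stays bounded for every solution that starts in a fixed small neighbourhood of the two isolated cycles. The initial phases are arbitrary. The pair *drifts* if $|\theta_2-\theta_1|$ grows linearly for every such solution.

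Suppose $T_\infty(\tau_1)=T_\infty(\tau_2)$. Let $v_m$ and $Z_m$ be the isolated cycles of (3) and their adjoints. Put $N_m=e^{v_m}$, $S_m=\dot Z_m$ and

$$
H(\phi)=\big\langle S_1(t)N_2(t+\phi)-N_1(t)S_2(t+\phi)\big\rangle .
$$

The function $H$ has mean zero, and

$$
\hat H(1)=\overline{\hat S_1(1)}\,\hat N_2(1)-\overline{\hat N_1(1)}\,\hat S_2(1).\tag{13}
$$

**Proposition 3.** *Consider a compact family of pairs of attracting isolated cycles of (3). Suppose that $H\not\equiv0$ whenever the two periods agree. Then there are $b_0,\varepsilon_0,C_1,C_2>0$ such that, for $b\ge b_0$ and $0<\varepsilon\le\varepsilon_0$, the corresponding pair in (1)*

- *drifts if $\varepsilon\le C_1|T(\tau_1)-T(\tau_2)|$;*
- *locks if $\varepsilon\ge C_2|T(\tau_1)-T(\tau_2)|$.*

*Proof.* Write $T_m=T(\tau_m)$, and sample $\theta_2-\theta_1$ at intervals of length $T_1$. By (P3), its increments are eventually $(T_1-T_2)/T_2+O(\varepsilon)$. This proves the first claim.

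Suppose the second claim fails. Then there is a sequence of pairs that do not lock, along which $b\to\infty$, $\varepsilon\to0$ and $|T_1-T_2|/\varepsilon\to0$. A subsequence converges to a pair with a common period $T_\infty$.

For that pair, the forcing in (3) is $-\varepsilon N_1(t-\tau_1)N_2(t-\tau_2)$, and $Z_m(t)N_m(t-\tau_m)=S_m(t-\tau_m)$. By (P3), the increments along the subsequence are eventually

$$
\varepsilon\Big[H\big(T_\infty(\theta_2-\theta_1)+\tau_1-\tau_2\big)+o(1)\Big],
$$

uniformly in the phases.

Since $H$ has mean zero and is not identically zero, it is positive on one closed arc and negative on another. Steps of size $O(\varepsilon)$ cannot cross a lift of the first arc downwards, or a lift of the second upwards. So $\theta_2-\theta_1$ is bounded, a contradiction. ∎

### 4.3 Many sets of flows

Let $k\ge3/4$ and $\nu>0$. Let $f\in C^\infty(\mathbb R)$ be a probability density supported in $\mathcal I$. Label the edges by $(\tau,\vartheta)\in\mathcal I\times[0,1)$, and take the average in (1) with respect to $f(\tau)\,d\tau\,d\vartheta$.

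Under a small constant core loss $L\equiv\ell$, each edge has an attracting cycle $v_\tau$, of frequency $\omega(\tau)$. In the *incoherent state*, edge $(\tau,\vartheta)$ follows $v_\tau(t+2\pi\vartheta/\omega(\tau))$, so the core load is constant. Self-consistency has the form $\ell=\varepsilon\Phi(\ell)$, with $\Phi$ smooth and positive. For small $\varepsilon$ it has a unique small solution $\ell\asymp\varepsilon$, uniformly for large $b$.

Linearise (2) about this state. Each perturbation $\Delta v$ solves its variational equation with forcing $-A(t)\Delta L(t)$. In turn, $\Delta L(t)$ is $\nu\ell$ times the average of $(R\,\Delta v)(t-\tau)$. Here $A$ and $R$ are smooth periodic functions along the cycle, and both tend to 1 as $b\to\infty$. Moreover, $R$ is a constant multiple of $e^{v/b}$. Variation of constants gives

$$
\Delta L(t)+\nu\ell\int_0^tK(r)\Delta L(t-r)\,dr=L_0(t),\tag{14}
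$$

where $L_0$ comes from the initial perturbation and

$$
K(r)=\int f(\tau)\big\langle R(t+r-\tau)X(t+r-\tau,t)A(t)\big\rangle\,d\tau .
$$

We set $X(t,s)=0$ for $t<s$. By (P2),

$$
\begin{aligned}
K(r)&=\sum_{n\ne0}\int f(\tau)\gamma_n(\tau)e^{in\omega(\tau)r}\,d\tau+O(e^{-\delta r}),\\
\gamma_n&=e^{-in\omega\tau}\,\widehat{R\dot v}(n)\,\overline{\widehat{AZ}(n)} .
\end{aligned}\tag{15}
$$

The term $n=0$ vanishes because $R\dot v$ is the derivative of a periodic function. By (P1), each $\tau$-derivative of $\gamma_n$ decays faster than any power of $n$, uniformly for large $b$ and small $\ell$.

Let $\widetilde K$ be the Laplace transform of $K$. A root of

$$
1+\nu\ell\widetilde K(s)=0,\qquad \operatorname{Re}s>0,\tag{16}
$$

gives a *growing mode*, with $\Delta L=e^{st}$ and $\Delta v(t)=-\int_{-\infty}^tX(t,t')A(t')e^{st'}dt'$.

## 5 Synchronisation

### 5.1 Two sets of flows

**Theorem 1.** *Let $3/4\le k<1$ and $B=2b$. There are $b_0,\varepsilon_0,C_1,C_2,C>0$ such that the following holds in (1) for $b\ge b_0$, $0<\varepsilon\le\varepsilon_0$ and $\tau_1,\tau_2\in\mathcal I$.*

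*(a) The pair drifts if $\varepsilon\le C_1|T(\tau_1)-T(\tau_2)|$, and locks if $\varepsilon\ge C_2|T(\tau_1)-T(\tau_2)|$.*

*(b) If $\tau_1=\tau_b$, the pair locks whenever $|\tau_2-\tau_1|\le\sqrt\varepsilon/C$. For every $\tau_1$, it drifts for all $\tau_2$ outside a set of measure at most $C\sqrt\varepsilon$.*

*(c) Let $k=3/4$. For each $r\in(1,5]$ there is a pair with $\tau_2/\tau_1=r$ that locks for every $\varepsilon\in(0,\varepsilon_0]$.*

*Proof.* For the first harmonic, $\Omega=2\pi\lambda q/J$ lies in $[24q,0.47]$, so $\sin\Omega\ge23q$. By Proposition 2, the ratio $\zeta_m=\hat S_m(1)/\hat N_m(1)$ has negative imaginary part. The change of time scale from (4) to (3) only multiplies it by a positive number. By (13),

$$
\hat H(1)=\overline{\hat N_1(1)}\,\hat N_2(1)\,(\bar\zeta_1-\zeta_2)\ne0 .
$$

Proposition 3 now gives (a).

Part (b) follows from (a) and (10). For its second statement, note that $\{\psi:|\psi^2-a|\le d\}$ has measure at most $2\sqrt{2d}$ for every $a$.

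For (c), regard $T$ as a function of the gain. By (8) and Lemma 1(c), the ratio of the limiting periods at gains 6 and 4 is at most $1.005\,e^2(2/3)^5<0.98$. So, for large $b$, the unimodal function $T$ is smaller on $(4,6]$ than at 4. Since $5^{1/4}<3/2$, the difference $T(r^{1/4}\lambda)-T(\lambda)$ is negative at $\lambda=4$. It is positive at the minimiser of $T$, so it vanishes in between. Part (a) applies to that pair. ∎

*Discussion:* The assumption $\tau_1\approx\tau_2$ in [1] captures one of two families of pairs that lock at weak coupling. By (10), the other is the curve $\psi(\tau_1)=-\psi(\tau_2)$. The two cross at $\tau_b$, where the locking range widens from order $\varepsilon$ to order $\sqrt\varepsilon$. For example, with round-trip times of 20 ms and 100 ms, every sufficiently large buffer admits an edge capacity at which the critical coupling is zero.

### 5.2 Many sets of flows

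**Theorem 2.** *Let $3/4\le k<1$ and $B=\nu b$, and let $f$ be a smooth probability density supported in $\mathcal I$. There are $b_0,\varepsilon_0>0$ such that the following holds for $b\ge b_0$ and $0<\varepsilon\le\varepsilon_0$.*

*(a) If $\tau_*\notin\operatorname{supp}f$, the incoherent state is linearly stable, in the sense that $\Delta L(t)\to0$ for every bounded initial perturbation.*

*(b) If $f(\tau_*)>0$, there is a growing mode with growth rate of order $\varepsilon^2$ and period between $5\tau_*$ and $8\tau_*$. Every growing mode has growth rate $O(\varepsilon^2)$. Moreover, the non-linear model has a solution with non-constant core loss that converges to the incoherent state as $t\to-\infty$.*

*Proof.* (a) For large $b$ and small $\ell$, the derivative $\omega'$ is bounded away from zero on the support of $f$. Two integrations by parts in (15) give $|K(r)|\le C(1+r)^{-2}$. Hence $\nu\ell\|K\|_{L^1}<1$ for small $\varepsilon$, and (14) has an integrable resolvent.

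By (P2), $L_0$ has an expansion like (15), with coefficients that are bounded in $\tau$ and summable in $n$. It tends to zero by the Riemann–Lebesgue lemma. Therefore so does $\Delta L$.

(b) By Proposition 1 and (P1), $\omega$ has a single critical point in $\mathcal I$. This point is a non-degenerate maximum, and it tends to $\tau_*$ as $b\to\infty$ and $\ell\to0$. Let $\omega_\circ$ be the maximum value. Stationary phase [16, Theorem 7.7.5], applied to (15), gives for $r\ge1$

$$
K(r)=r^{-1/2}\sum_{n\ne0}a_ne^{in\omega_\circ r}+O(r^{-3/2}).
$$

Here $a_{-n}=\bar a_n$ and, with all factors evaluated at the maximum,

$$
a_n=f\gamma_n\sqrt{\frac{2\pi}{n|\omega''|}}\;e^{-i\pi/4}\qquad(n\ge1).
$$

The sum $\sum|a_n|$ and the error constant are bounded uniformly in $b$ and $\ell$. Thus, uniformly on $\operatorname{Re}s>0$,

$$
\widetilde K(s)=\sqrt\pi\sum_{n\ne0}\frac{a_n}{\sqrt{s-in\omega_\circ}}+O(1).\tag{17}
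$$

In particular, every root of (16) has $\operatorname{Re}s=O(\ell^2)$.

We next find a harmonic with $|\arg(-a_n)|<\pi/4$. Work first in the limit $b=\infty$, $\ell=0$. Since $\lambda_*>4.9$, we have $2\pi/P<0.24$. Choose $n$ so that $\Omega=2\pi n/P$ is within $0.12$ of $3\pi/10$. By (4), $\widehat{V'}(n)=-e^{-i\Omega}\hat N(n)$. Proposition 2 then gives

$$
\gamma_n=\frac{Z_0|\hat N(n)|^2}{\Omega}\,e^{-5i\Omega/2}\Big(2\sin\frac\Omega2+e_n'\Big),\qquad |e_n'|\le6q<0.045 .
$$

As $2\sin(\Omega/2)>0.79$, we have $a_n\ne0$ and

$$
|\arg(-a_n)|\le\Big|\frac{3\pi}4-\frac{5\Omega}2\Big|+0.06\le0.36 .
$$

By continuity, for large $b$ and small $\ell$, the coefficient $a_n$ is bounded away from zero and $|\arg(-a_n)|\le0.4$.

Put $s=in\omega_\circ+z^2$, with $z$ small and $|\arg z|<\pi/4$. By (17), equation (16) becomes

$$
z-z_0+O(\ell|z|)=0,\qquad z_0=-\sqrt\pi\,\nu\ell a_n .
$$

The disc $|z-z_0|\le|z_0|/10$ lies in the sector $|\arg z|\le0.51$. For small $\ell$, Rouché's theorem gives a root in this disc. It has $\operatorname{Re}s\asymp\ell^2\asymp\varepsilon^2$. Its period tends to $2\pi\tau_*/\Omega$, which lies between $5.9\tau_*$ and $7.7\tau_*$.

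For the last claim, choose a root $s_1$ of (16) whose real part $\eta$ exceeds half the supremum of the real parts of all roots. Let $\mathcal B$ be the Banach space of perturbations on $t\le0$ that are $O(e^{2\eta t})$ uniformly over the edges.

The Paley–Wiener theorem [17] states that an integrable kernel on $(0,\infty)$ has an integrable resolvent if one plus its Laplace transform has no zero in the closed right half-plane. It applies to $\nu\ell K(r)e^{-2\eta r}$. Since $X$ is bounded, the linearised system with forcing in $\mathcal B$ has a bounded solution operator on $\mathcal B$.

Write the deviation from incoherence as $a$ times the real part of the mode $s_1$, plus a remainder in $\mathcal B$. On the ball of radius $a$ in $\mathcal B$, the non-linear terms have norm $O(a^2)$ and Lipschitz constant $O(a)$. For small $a>0$, the contraction principle gives a solution that converges to the incoherent state as $t\to-\infty$ and satisfies

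$$
L(t)=\ell+a\operatorname{Re}e^{s_1t}+O(e^{2\eta t}).
$$

Its core loss is not constant. ∎

*Discussion:* The condition $f(\tau_*)>0$ needs no fine tuning, and no amount of spread excludes it. Take any smooth density of round-trip times with compact support in $(0,\infty)$. Pick a point where it is positive and which exceeds half the largest round-trip time. Choose the capacity so that this point is $\tau_*$. All gains then exceed $4.9\cdot2^{-1/4}>4$, so Theorem 2(b) applies with $\bar\lambda$ large enough. Hence the distribution of round-trip times alone gives no positive lower bound on the critical coupling.

For default Compound, the relation defining $\tau_*$ is

$$
b=8\lambda_*(c\tau_*)^{1/4},\qquad 39.2<8\lambda_*<40.8 .
$$

The mode found above has $n\ge4$. It describes the onset of several phase clusters among edges whose round-trip times are close to $\tau_*$.

### 5.3 Compound, Reno and Illinois

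We finally allow one edge to have a gain just above the Hopf value $\pi/2$.

**Theorem 3.** *Let $0\le k<1$ and $B=2b$. There is $\varepsilon_0>0$ such that, for all large $b$, some pair of edges with attracting isolated cycles and $\tau_2/\tau_1>1.3$ locks for every $\varepsilon\in(0,\varepsilon_0]$. If $k=3/4$, the pair can be chosen with $\tau_2/\tau_1>3400$.*

*Proof.* Equation (4) has a supercritical Hopf bifurcation at $\pi/2$ [18]. As $\lambda_2\downarrow\pi/2$, its attracting cycle shrinks to the equilibrium and $P\to4$. Hence $T_\infty\to T_H=4(2/\pi)^{1/(1-k)}$.

At gain $2.07$, the two gaps between zeros of $N-\lambda$ are shorter than 2 and 3 respectively [13, Lemma 3.4 and Proposition 3.11]. So $P<5$, and $T_\infty<T_H$ at the gain $\lambda_-=2.07$. If $k=3/4$, take $\lambda_-=12$ instead, where (8) gives $T_\infty<0.655<T_H$. By (8), $T_\infty>T_H$ at some larger gain $\lambda_+$.

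For $\lambda_1\in[\lambda_-,\lambda_+]$, the function $N_1-\langle N_1\rangle$ changes sign exactly twice per period. Pairing it with a trigonometric polynomial of degree one that has the same signs shows that $\hat N_1(1)\ne0$. By compactness, $\hat N_1(1)$ is bounded away from zero and $\hat S_1(1)$ is bounded.

As $\lambda_2\downarrow\pi/2$, we have $\hat N_2(1)\to0$, and the normalisation (11) forces $\|Z_2\|_\infty\to\infty$. In the time scale of (4), the functions $Z_2/\|Z_2\|_\infty$ are equicontinuous. Each limit is a non-zero 4-periodic solution of $Z'(t)=\frac\pi2Z(t+1)$, and hence a pure first harmonic. Therefore $|\hat S_2(1)|\to\infty$.

Fix $\lambda_2$ close enough to $\pi/2$. By (13), $H\not\equiv0$ at every $\lambda_1\in[\lambda_-,\lambda_+]$ with the same period, so Proposition 3 applies. For large $b$, the intermediate value theorem gives $\lambda_1\in(\lambda_-,\lambda_+)$ with $T(\tau_1)=T(\tau_2)$. Finally,

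$$
\tau_2/\tau_1>(\lambda_-/\lambda_2)^{1/(1-k)},
$$

and the stated ratios follow from $4.14/\pi>1.3$ and $(24/\pi)^4>3400$. ∎

## 6 Contributions

We studied the critical coupling of [1] in the non-linear small-buffer fluid model at large windows. For Compound with gains of at least 4, the intrinsic frequency has a non-degenerate maximum in the round-trip time. With two sets of flows and $B=2b$, this gives an optimal locking range of order $\sqrt\varepsilon$ and a second family of locked pairs away from the diagonal. With a continuum of edges, it makes the critical coupling vanish whenever the smooth density of round-trip times is positive at the maximum.

The thresholds $b_0$ and $\varepsilon_0$ are not explicit, and we have run no packet-level simulations. The results therefore make no claim about the small windows simulated in [1]. We have not determined the amplitude at which the instability saturates, or the borderline case where $f$ vanishes at a point $\tau_*$ of its support. Extending Theorems 1 and 2 to Reno and Illinois would require estimates for Wright's equation at gains below 4.
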